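\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}

\title{A Short Proof of the Decentralized (\textit{Q,S,R})-Dissipativity Conditions for Laplacian Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of discrete-time (\textit{Q,S,R})-dissipative systems with continuous, positive definite storage functions is stable if its total supply rate is negative definite in the outputs. For Laplacian coupling over an undirected graph with positive weights, Martinelli, Aboudonia, and Lygeros gave four decentralized conditions, any one of which ensures this property when imposed at every node. They proved them by four separate matrix arguments. Here we obtain all four, with no added assumption and no loss in the constants, from a single estimate. We complete one square at each node, and then compare the three terms of the supply rate with the disagreement between neighbouring outputs. The proof needs no Schur complement, eigenvalue bound, or Laplacian pseudoinverse, and it relaxes three of the four conditions.
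\end{abstract}

\section{Introduction}

The theory of dissipative systems \cite{Willems} describes a dynamical system through a balance between stored and supplied energy. Such balances can be added over the components of a network, which reduces its stability to the sign of the total supply rate \cite{MoylanHill,Arcak}. For passive continuous-time (CT) systems with Laplacian coupling, this sign comes for free, because the coupling can only absorb energy \cite{Chopra}.

In discrete time (DT), on the other hand, passivity generally requires a direct feedthrough \cite{ByrnesLin}. Without one, the supply rate needs a positive quadratic term in the input, which the rest of the network has to compensate. The authors in \cite{Aboudonia} achieve this for linear systems by means of virtual outputs and diagonal dominance. Martinelli, Aboudonia, and Lygeros \cite{MAL} consider nonlinear $(Q,S,R)$-dissipative systems. They reduce network stability to a global linear matrix inequality (LMI) by a Lyapunov argument \cite[Thm.~1]{MAL}. Their main result \cite[Thm.~2]{MAL} derives this LMI, under symmetric Laplacian coupling, from any of four decentralized conditions in which the graph appears only through the node degrees. The dual form of that result has since been used for data-driven control \cite{Nakano}.

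The proof in \cite{MAL}, which is the only one we know for all four conditions, treats them one at a time. It draws on Schur complements, a Lyapunov inequality for extended Laplacian flows, and a lower bound on the regularized Laplacian pseudoinverse. A lighter argument exists for one special case. Proskurnikov and Mazo \cite[Cor.~19]{Proskurnikov} use the Cauchy--Schwarz inequality to bound the coupling inputs by the output disagreement, and thereby synchronize CT agents with a shortage of passivity; see also \cite[proof of Thm.~2]{Li}. Their estimate yields the first of the four conditions when $S_i=\frac12 I$, and we borrow it below. A related normalization of the Laplacian appears in the frequency-domain criterion of \cite{Pates}.

The purpose of this note is to prove the whole of \cite[Thm.~2]{MAL} by one such estimate. The obstacle is that the cross terms $S_i$ may differ from node to node, and we remove it before using any property of the graph. Our contributions, both for symmetric nonnegative weights and positive degrees, are the following: (i) we give a short, self-contained proof of a single decentralized condition that contains the four known ones; (ii) we deduce that three of them can be relaxed.

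Section~\ref{sec:model} recalls the network model and the global LMI. Section~\ref{sec:main} states and proves the decentralized conditions, and compares the proof with the original. The Appendix contains the classical Lyapunov argument, which is included for completeness only.

\subsubsection*{Notation}
The Euclidean norm is $\|\cdot\|$, and $\star$ stands for a block determined by symmetry. As in \cite{MAL}, the relations $\prec$ and $\preceq$ compare symmetric matrices, so that $A\succeq0$ includes $A=A^\top$. A function is positive definite (PD) if it vanishes at the origin and is positive elsewhere. The indices $i$ and $j$ range over $\mathcal V=\{1,\ldots,N\}$, and $\sum_{i,j}$ runs over ordered pairs.

\section{Networks of Dissipative DT Systems}\label{sec:model}

Consider the subsystems
\begin{equation}\label{sys}
x_i^+=f_i(x_i,u_i),\quad y_i=h_i(x_i),\quad i\in\mathcal V,
\end{equation}
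with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and $y_i\in\mathbb R^p$. The maps $f_i$ and $h_i$ are continuous, with $f_i(0,0)=0$ and $h_i(0)=0$. The stacked inputs and outputs are coupled by $u=Hy$, where $H\in\mathbb R^{mN\times pN}$. Given matrices $Q_i=Q_i^\top$, $S_i$, and $R_i=R_i^\top$, the supply rate of node $i$ is
\begin{equation*}
s_i(y_i,u_i)=y_i^\top Q_iy_i+2y_i^\top S_iu_i+u_i^\top R_iu_i .
\end{equation*}

\begin{defn}
Subsystem $i$ is \emph{locally $(Q_i,S_i,R_i)$-dissipative} if there are a neighbourhood $\mathcal X_i$ of the origin and a storage function $V_i:\mathcal X_i\to[0,\infty)$, with $V_i(0)=0$, such that
\begin{equation}\label{diss}
V_i(x_i^+)-V_i(x_i)\le s_i(y_i,u_i)
\end{equation}
whenever $x_i,x_i^+\in\mathcal X_i$. It is \emph{zero-state detectable} if every solution with $u_i\equiv0$ and $y_i\equiv0$ tends to the origin.
\end{defn}

Let $Q$, $S$, and $R$ be the block diagonal matrices with blocks $Q_i$, $S_i$, and $R_i$. The next result is \cite[Thm.~1 and Cor.~1]{MAL}, and is proved in the Appendix.

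\begin{thm}\label{thm:stability}
Let the subsystems \eqref{sys} be locally $(Q_i,S_i,R_i)$-dissipative with continuous PD storage functions, let $u=Hy$, and suppose that
\begin{equation}\label{global}
\begin{bmatrix}I\\H\end{bmatrix}^\top
\begin{bmatrix}Q&S\\\star&R\end{bmatrix}
\begin{bmatrix}I\\H\end{bmatrix}\prec0 .
\end{equation}
Then the origin of the network is stable. It is asymptotically stable if the subsystems are zero-state detectable, and globally so if, in addition, every $V_i$ is radially unbounded on $\mathcal X_i=\mathbb R^n$.
\end{thm}

We will use the LMI \eqref{global} only in its equivalent scalar form,
\begin{equation}\label{scalar}
\sum_i s_i(y_i,u_i)<0\quad\text{for all }y\ne0,\ u=Hy .
\end{equation}

\section{Decentralized Stability Conditions}\label{sec:main}

Let $m=p$. By \emph{Laplacian coupling} we mean
\begin{equation}\label{coupling}
u_i=\sum_j a_{ij}(y_j-y_i),\quad i\in\mathcal V,
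\end{equation}
with weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$, and degrees $d_i=\sum_ja_{ij}>0$. We write \eqref{coupling} as $u=-Ly$, so that $H=-L$. The graph need not be connected.

\begin{thm}[{\cite[Thm.~2]{MAL}}]\label{thm:main}
Let $\alpha\in\mathbb R$, $\tilde\alpha=\max\{1-\alpha,0\}$, and $\mathcal S\in\mathbb R^{m\times m}$. Under Laplacian coupling, \eqref{global} holds if one of the following conditions is met by all nodes $i\in\mathcal V$:
\begin{itemize}
\item[(a)] $S_i=\frac12\alpha I$, \ $0\prec R_i\prec\frac1{2d_i}I$, \ $Q_i\prec-2d_i\tilde\alpha I$;
\item[(b)] $S_i=\mathcal S\succeq0$, \ $0\prec R_i\prec\frac1{2d_i}I$, \ $Q_i\prec-2d_iI$;
\item[(c)] $0\preceq S_i\prec\frac1{3d_i}I$, \ $0\prec R_i\prec\frac1{2d_i}I$, \ $Q_i+S_i\prec-4d_iI$;
\item[(d)] $S_i\succeq0$, \ $R_i+S_i\prec\frac1{2d_i}I$, \ $Q_i\prec-2S_i$, \ $Q_i\prec-4d_iI$.
\end{itemize}
\end{thm}

\subsection{A Single Estimate}

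We split each cross term $S_i$ into a part $M$ that is common to all nodes and a local part $T_i\succeq0$.

\begin{prop}\label{prop:one}
Let $q,r\ge0$ and $M\in\mathbb R^{m\times m}$ satisfy
\begin{equation}\label{common}
M+M^\top\succeq(r-q)I .
\end{equation}
Under Laplacian coupling, \eqref{global} holds if, for all $i\in\mathcal V$, we have $S_i=M+T_i$ with
\begin{equation}\label{local}
T_i\succeq0,\quad Q_i+T_i\prec-2qd_iI,\quad R_i+T_i\preceq\tfrac r{2d_i}I .
\end{equation}
\end{prop}

\begin{proof}
Fix $y\ne0$ and let $u$ be given by \eqref{coupling}. Adding $(y_i-u_i)^\top T_i(y_i-u_i)\ge0$ to the supply rate gives
\begin{equation}\label{square}
s_i\le y_i^\top(Q_i+T_i)y_i+2y_i^\top Mu_i+u_i^\top(R_i+T_i)u_i .
\end{equation}
We compare each term with the disagreement
\begin{equation*}
E=\tfrac12\sum_{i,j}a_{ij}\|y_j-y_i\|^2 .
\end{equation*}
First, $\|y_j-y_i\|^2\le2\|y_i\|^2+2\|y_j\|^2$ and $a_{ij}=a_{ji}$ give $E\le\sum_i2d_i\|y_i\|^2$. Hence, by \eqref{local} and $y\neq0$,
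\begin{equation}\label{termQ}
\sum_iy_i^\top(Q_i+T_i)y_i<-qE .
\end{equation}
Second, adding $\sum_iy_i^\top Mu_i=\sum_{i,j}a_{ij}y_i^\top M(y_j-y_i)$ to the same sum with $i$ and $j$ exchanged, and using \eqref{common}, we get
\begin{align}
2\sum_iy_i^\top Mu_i&=-\sum_{i,j}a_{ij}(y_j-y_i)^\top M(y_j-y_i)\notag\\
&\le(q-r)E .\label{termS}
\end{align}
Third, the Cauchy--Schwarz inequality applied to \eqref{coupling} gives $\|u_i\|^2\le d_i\sum_ja_{ij}\|y_j-y_i\|^2$. Hence, by \eqref{local},
\begin{equation}\label{termR}
\sum_iu_i^\top(R_i+T_i)u_i\le rE .
\end{equation}
The right-hand sides of \eqref{termQ}--\eqref{termR} add up to zero, so summing \eqref{square} over $i$ proves \eqref{scalar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:one} with the following choices.
\begin{equation*}
\begin{array}{c|cccc}
 & M & T_i & q & r\\ \hline
\text{(a)} & \tfrac12\alpha I & 0 & \tilde\alpha & 1\\
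\text{(b)} & \mathcal S & 0 & 1 & 1\\
\text{(c)} & 0 & S_i & 2 & 2\\
\text{(d)} & 0 & S_i & 1 & 1
\end{array}
\end{equation*}
In (a), inequality \eqref{common} reads $\tilde\alpha\ge1-\alpha$. In (c), we have $R_i+S_i\prec\frac5{6d_i}I\prec\frac1{d_i}I$. In (d), averaging the two bounds on $Q_i$ gives $Q_i+S_i\prec-2d_iI$. The remaining requirements in \eqref{common} and \eqref{local} are either hypotheses of the theorem or read $0\succeq0$.
\end{proof}

\subsection{Discussion}

The proof of Theorem~\ref{thm:main} is now complete. We add some comments on its origin and scope.

\subsubsection*{Comparison with Earlier Proofs}
Each elementary step above is known. The identity in \eqref{termS} is the usual summation by parts on a graph, which for $M=I$ underlies \cite{Chopra}, and \eqref{termR} is the estimate of \cite{Proskurnikov}. The bound on $E$ behind \eqref{termQ} is the scalar form of the degree bound on the Laplacian, obtained in \cite{MAL} from Ger\v{s}gorin's theorem. The square in \eqref{square} is the scalar form of a positivity test for block matrices in \cite[App.~I]{MAL}.

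The saving comes from the splitting $S_i=M+T_i$ and from completing the square first. After that step the cross term is the same at all nodes, and the four cases differ only in the values of $M$, $q$, and $r$. The effect is largest for (c). Its original proof takes a Schur complement, rewrites $L$ as $LL^\dagger L$, and bounds a rank-one correction of the pseudoinverse $L^\dagger$ by means of Weyl's inequality and the inversion of a regularized Laplacian. Here the only step specific to (c) is $\frac12+\frac13<1$.

\subsubsection*{Relaxed Conditions}
Proposition~\ref{prop:one} needs no lower bound on $R_i$, and it allows three further relaxations. In (b), taking $q=\max\{1-2\lambda_{\min}(\mathcal S),0\}$ shows that $Q_i\prec-2qd_iI$ suffices. In (c), the upper bound on $S_i$ can be raised to $S_i\preceq\frac1{2d_i}I$. In (d), the two bounds on $Q_i$ can be replaced by $Q_i+S_i\prec-2d_iI$.

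\subsubsection*{Role of the Common Parameters}
Inequality \eqref{common} cannot be weakened if Proposition~\ref{prop:one} is to hold on every graph. Suppose that $\eta=r-q-v^\top(M+M^\top)v>0$ for some unit vector $v$. Take two nodes with $a_{12}=1$, $Q_i=-(2q+\eta)I$, $S_i=M$, and $R_i=\frac r2I$, so that \eqref{local} holds with $T_i=0$. For $y_1=-y_2=v$ we have $u_i=-2y_i$ and $s_1=s_2=\eta>0$.

Moreover, as in the proof given in \cite{MAL}, Theorem~\ref{thm:main} imposes the same condition throughout the network. The nodes cannot in general choose among (a)--(d) independently. With two nodes, $m=1$, and $a_{12}=1$, the triple $(Q_1,S_1,R_1)=(-1,7,\frac14)$ meets (a) with $\alpha=14$, and $(Q_2,S_2,R_2)=(-3,0,\frac14)$ meets (b) with $\mathcal S=0$. Yet $y=(1,2)$ gives $u=(1,-1)$ and $s_1+s_2=\frac32>0$.

\subsubsection*{Dual Conditions}
For controller design, \cite{MAL} works with block diagonal dual matrices $\bar Q$, $\bar S$, $\bar R$ and the inequality
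\begin{equation*}
L\bar QL+L\bar S+\bar S^\top L+\bar R\succ0 .
\end{equation*}
As observed there, this is \eqref{global} with $H=-L$ and $(Q,S,R)=(-\bar R,\bar S^\top,-\bar Q)$. The dual decentralized conditions therefore follow from Theorem~\ref{thm:main} by substitution, and inherit the relaxations above.

\section{Conclusion}

Under symmetric Laplacian coupling, the four decentralized conditions of \cite{MAL} are instances of the single condition \eqref{common}--\eqref{local}. Its proof consists of one completed square and three comparisons with the output disagreement. The condition is only sufficient for the global LMI, and it still asks the nodes to share a few parameters. A natural next step is to look for a quantity that plays the role of $E$ for other interconnection structures.

\begin{thebibliography}{11}

\bibitem{Willems}
J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, no.~5, pp.~321--351, 1972.

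\bibitem{MoylanHill}
P.~J. Moylan and D.~J. Hill, ``Stability criteria for large-scale systems,'' \emph{IEEE Trans. Autom. Control}, vol.~23, no.~2, pp.~143--149, 1978.

\bibitem{Arcak}
M.~Arcak, C.~Meissen, and A.~Packard, \emph{Networks of Dissipative Systems}. Springer, 2016.

\bibitem{Chopra}
N.~Chopra and M.~W. Spong, ``Passivity-based control of multi-agent systems,'' in \emph{Advances in Robot Control}, pp.~107--134, Springer, 2006.

\bibitem{ByrnesLin}
C.~I. Byrnes and W.~Lin, ``Losslessness, feedback equivalence, and the global stabilization of discrete-time nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~39, no.~1, pp.~83--98, 1994.

\bibitem{Aboudonia}
A.~Aboudonia, A.~Martinelli, and J.~Lygeros, ``Passivity-based decentralized control for discrete-time large-scale systems,'' arXiv:2107.07277, 2021.

\bibitem{MAL}
A.~Martinelli, A.~Aboudonia, and J.~Lygeros, ``Interconnection of $(Q,S,R)$-dissipative systems in discrete time,'' arXiv:2311.08088, 2023.

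\bibitem{Nakano}
T.~Nakano, A.~Aboudonia, J.~Eising, A.~Martinelli, F.~D\"orfler, and J.~Lygeros, ``Dissipativity-based data-driven decentralized control of interconnected systems,'' arXiv:2509.14047, 2025.

\bibitem{Proskurnikov}
A.~V. Proskurnikov and M.~Mazo Jr., ``Simple synchronization protocols for heterogeneous networks: Beyond passivity (extended version),'' arXiv:1703.02937, 2017.

\bibitem{Li}
M.~Li, G.~Chesi, and Y.~Hong, ``Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs,'' arXiv:1905.03468, 2019.

\bibitem{Pates}
R.~Pates and E.~Mallada, ``Decentralized robust inverter-based control in power systems,'' arXiv:1612.05812, 2016.

\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:stability}}

We follow the Lyapunov--LaSalle argument used in \cite{MAL}. Let $h(x)$ be the stacked output, and write the network as $x^+=F(x)$, where $F$ is continuous and $F(0)=0$. The function $V(x)=\sum_iV_i(x_i)$ is continuous and PD on $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_N$. By \eqref{diss} and \eqref{global}, there is $c>0$ such that
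\begin{equation}\label{decrease}
V(F(x))-V(x)\le-c\|h(x)\|^2
\end{equation}
whenever $x,F(x)\in\mathcal X$.

\emph{Stability.} Take any $\varepsilon>0$ small enough that $\{\|x\|\le\varepsilon\}\subseteq\mathcal X$. Choose $\delta\in(0,\varepsilon)$ such that $\|x\|\le\delta$ implies $\|F(x)\|\le\varepsilon$, and let $\gamma>0$ be the minimum of $V$ on $\{\delta\le\|x\|\le\varepsilon\}$. The set $\Theta=\{x:\|x\|<\delta,\ V(x)<\gamma\}$ is a neighbourhood of the origin. For $x\in\Theta$ we have $\|F(x)\|\le\varepsilon$ and $V(F(x))<\gamma$, which forces $F(x)\in\Theta$. Hence the origin is stable.

\emph{Attractivity.} Assume zero-state detectability and let $x(0)\in\Theta$. By \eqref{decrease}, $V(x(k))$ decreases to a limit $V_\infty$, and $h(x(k))\to0$. Let $\bar x$ be any limit point of the bounded sequence $x(k)$. For every $t\ge0$, the iterate $F^t(\bar x)$ is again a limit point, so it lies in $\mathcal X$ and satisfies $h(F^t(\bar x))=0$ and $V(F^t(\bar x))=V_\infty$. The solution starting at $\bar x$ thus has $y\equiv0$ and $u=Hy\equiv0$, and it tends to the origin by detectability. It follows that $V(\bar x)=V_\infty=0$, so $\bar x=0$. Therefore $x(k)\to0$.

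If every $V_i$ is radially unbounded on $\mathcal X_i=\mathbb R^n$, then \eqref{decrease} makes every solution bounded, and the same argument applies to any $x(0)$. \hfill$\square$

\end{document}
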